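# The Price of Replacing Loss Design with Additive Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A minority class can be given a larger margin by adjusting the training loss or by augmenting its examples more strongly. For binary linear classifiers, the AutoBalance paper shows that the two methods agree when each example is replaced by an entire ball. We bound the cost of this equivalence when only $M$ copies of each example are available. We consider unregularized logistic training in dimension $d$, a target margin ratio of at least two, and policies that keep each example and add class-dependent offsets of arbitrary shape and length. An oracle selects the best of $N$ policies. Suppose the tolerance is $\theta\ge d^{-1/2}$ and $\varepsilon^2=\theta^2+(\log N)/d$ is below an absolute constant. We prove that matching the loss-adjusted direction within $\theta$ on every separable dataset requires
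$$M\ \ge\ d\,\exp\!\big(c\,\varepsilon^{-2}\log^2(2\varepsilon/\theta)\big).$$
For $N\ge2+\log_2d$, the exponent is optimal up to a constant when $\log N\le\theta^2d$ or $\log N\ge\theta d$, and up to $O(\log^2(1/\theta))$ in between. The proof rests on an inequality for Gaussian projections onto polytopes that does not involve the lengths of the vertices.

## 1 Introduction

When a model fits its training data perfectly, reweighting the classes does little to protect a minority. This has motivated losses that act on the margins [2, 5, 6]. The AutoBalance framework of Li, Zhang, Thrampoulidis, Chen and Oymak [1] tunes such a loss together with a separate augmentation policy for each class. Its Lemma 2 connects the two components. On separable binary data, logistic regression with class-dependent spherical augmentation can reproduce the classifier of any parametric loss in their family.

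That lemma uses every point of a ball, whereas an augmented training set is finite. Covering a ball takes exponentially many points in the dimension, but covering may be unnecessary. A policy could use long offsets, or offsets arranged in a special pattern, and a hyperparameter search could adapt the pattern to the data. We therefore ask:

> *How many augmented copies, and how much tuning, does it take to imitate a margin-adjusted loss?*

**Contributions.** We address this question for additive policies that retain the original examples, with binary linear models and no regularization.

- **A lower bound for all such policies.** For margin ratios of at least two, Theorem 1 gives the tradeoff in the abstract. In particular, for small $\theta\ge d^{-1/2}$, even a search over $e^{\theta^2d}$ policies needs $d\,e^{\Omega(1/\theta^2)}$ copies. The bound also covers policies that make the data non-separable.
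- **Sharpness.** Theorem 2 matches the exponent for small and for large search spaces, including the squared logarithm.
- **A geometric tool.** Project a Gaussian vector onto a polytope. If the projection is nearly parallel to the residual, then it is close to the span of a few vertices, however long those vertices are (Lemma 2).

### 1.1 Problem Setup for Finite Augmentation

Norms are Euclidean, and $c,C$ denote positive absolute constants. A dataset consists of pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. A *separator* is a vector $w$ with $y_i\langle w,x_i\rangle>0$ for all $i$. As in the proof of [1, Lemma 2], there is no intercept, and unregularized training is defined through a limit. A *solution* is any limit point of $w_R/\|w_R\|$ as $R\to\infty$, where $w_R\neq0$ minimizes the training loss over $\|w\|\le R$. For the logistic loss on separable data, the only solution is the max-margin direction [4].

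✓ **Setting: The target classifier.** The binary parametric loss is $\omega_y\log(1+e^{l_y}e^{-\Delta_yy\langle w,x\rangle})$. Put $\delta=\Delta_-/\Delta_+$, $m_+=\delta$ and $m_-=1$. Define
$$\Gamma(w)=\min_i\frac{y_i\langle w,x_i\rangle}{m_{y_i}},\qquad u=\arg\max_{\|w\|=1}\Gamma(w),\qquad\gamma=\Gamma(u).$$
On separable data, the solution for this loss is $u$ [2]. Since $\gamma u$ is the shortest vector in $\operatorname{conv}\{y_ix_i/m_{y_i}\}$,
$$\Gamma(w)\le\gamma\langle w,u\rangle\quad\text{for all }w.\tag{1.1}$$

✓ **Setting: Additive policies.** A *policy of size $M$* is a pair of sets $Z_+,Z_-\subset\mathbb R^d$, each containing $0$ and having at most $M$ elements. It trains with the loss
$$\mathcal L(w)=\sum_i\frac1{|Z_{y_i}|}\sum_{z\in Z_{y_i}}\log\big(1+e^{-y_i\langle w,x_i+z\rangle}\big).$$
The policy is *$\theta$-accurate* if some solution $\hat w$ satisfies $\|\hat w-u\|\le\theta$. A *search space* is a list of $N$ policies. It may be random and may depend on $d,\theta,\delta$.

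We normalize datasets to have $\gamma=1$. This amounts to revealing $\gamma$ to the search space, which is the only information about the data used by the radii in [1, Lemma 2].

Let $M^\star(d,\theta,N)$ be the least $M$ for which some search space of $N$ policies of size $M$ has the following property. For every separable dataset with $\gamma=1$, with probability at least $1/2$, one of the policies is $\theta$-accurate. A lower bound on $M^\star$ applies to every selection rule, including bilevel optimization on validation data.

## 2 Main Results: Copies, Accuracy, and Search Space Size

Throughout, write
$$\varepsilon^2=\theta^2+\frac{\log N}{d},\qquad\ell=\log\frac{2\varepsilon}{\theta}.$$

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that, if $\delta\ge2$, $\theta\ge d^{-1/2}$ and $\varepsilon^2\le c$, then*
$$M^\star(d,\theta,N)>d\exp(c\,\ell^2/\varepsilon^2).$$
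*Moreover, consider any search space whose policies have size at most $d\exp(c\ell^2/\varepsilon^2)$. There is a dataset with one example per class on which, with probability at least $3/4$, every policy either destroys separability or fails to be $\theta$-accurate.*

The next result shows how sharp this is.

**Theorem 2 (Matching policies).** *Let $\delta\ge1$, $d\ge2$ and $0<\theta\le1/2$.*

*(a) If $N\ge2+\log_2d$, then $M^\star\le d\exp(C/\theta^2)$.*

*(b) If $C\log(1/\theta)\le\log N\le d$, then $M^\star\le d\exp\big(Cd\log^2(1/\theta)/\log N\big)$.*

**Interpretation.** Under the hypotheses of Theorem 1, and for $N\ge2+\log_2d$, the two theorems give
$$\log\frac{M^\star}{d}\ \asymp\ \begin{cases}\theta^{-2}&\text{if }\log N\le\theta^2d,\\[4pt]\dfrac{d\,\log^2(1/\theta)}{\log N}&\text{if }\log N\ge\theta d.\end{cases}$$
The implied constants do not depend on $\delta$. Between these regimes, the bounds on $\log(M^\star/d)$ differ by at most $O(\log^2(1/\theta))$.

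A search over $h$ hyperparameters of $b$ bits each has $N=2^{hb}$. Tuning therefore cannot change the order of the exponent until $hb$ exceeds the order of $\theta^2d$. For example, with $\theta=d^{-0.1}$ and polynomially many candidate policies, $\exp(\Omega(d^{0.2}))$ copies are necessary. The parametric loss reaches the same target exactly with one scalar.

Theorem 1 also bounds the cost of enforcing an ordinary margin on every interpolating classifier. This is the criterion studied in [3], taken here without an intercept.

**Corollary 1.** *Let $1/d\le\eta\le c$ and $\log N\le\eta d$. Suppose that, for every dataset with ordinary maximum margin $1$, with probability at least $1/2$ some policy in the search space preserves separability and forces every separator to have normalized margin at least $1-\eta$ on the original data. Then $M\ge d\,e^{c/\eta}$.*

**Proof.** By (1.1), these separators have directions within $\sqrt{2\eta}$ of the max-margin direction. Double all positive examples and their offsets. The separators are unchanged, and the ordinary margin becomes $\Gamma$ with $\delta=2$. Hence $M\ge M^\star(d,\sqrt{2\eta},N)$. ∎

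### 2.1 Reduction to Polytopes

Fix a unit vector $e$. Let $\mathbb S$ be the unit sphere of $e^\perp$, with uniform probability measure $\sigma$. For $x\in\mathbb S$, consider the positive example $e+x$ and the negative example $e-x$. After multiplication by their labels, they become the orthogonal vectors $x\pm e$. Thus
$$u(x)=\kappa x+\kappa'e,\qquad(\kappa,\kappa')=\frac{(\delta+1,\ \delta-1)}{\sqrt{2\delta^2+2}},\qquad\gamma=\kappa-\kappa'.$$
For $\delta\ge2$ we have $1/2\le\kappa^2\le0.9$, $\kappa'^2\ge0.1$ and $\gamma<0.64$. Since $\gamma$ does not depend on $x$, we may rescale all policies once and use these datasets without normalizing them.

The convex hull of the signed augmented examples is $x-P$, where
$$P=\operatorname{conv}\big((-e-Z_+)\cup(e+Z_-)\big).\tag{2.1}$$
Call $x$ *aligned* with a polytope $P$ if there are a point $p\in P$, a unit outer normal $w$ of $P$ at $p$, and a number $t\ge-0.7$ such that
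$$\|w-u(x)\|\le\theta,\qquad\|p-x-t\,u(x)\|\le\theta.\tag{2.2}$$
The aligned points form a closed set. Appendix C deduces Theorem 1 from the following statement.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $P$ be the convex hull of at most $2M$ points, where $M\le d\exp(c\ell^2/\varepsilon^2)$. Then the aligned points have $\sigma$-measure at most $1/(4N)$.*

**Why can long offsets not help?** On a ball, the outer normal determines the boundary point. On a polytope, the point can move across a face while the normal stays fixed. Alignment leaves little room for this motion, and we show that it then forces $x$ close to the span of a few vertices. A union bound says that few directions are so sparse. The remaining aligned directions must stay away from typical Gaussian samples at each of about $\ell$ scales, which makes them rare. The union bound and the number of scales each contribute one factor $\ell$.

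## 3 Related Work

**Margins and augmentation.** Robustness to perturbations is classically tied to support vector machines [8], including cost-sensitive ones [7]. The closest work on finite augmentation is by Rajput, Feng, Charles, Loh and Papailiopoulos [3], who study the worst separator of the augmented data. They show that $d+1$ added points are necessary for a positive margin, and are sufficient if the optimal hyperplane is known. For spherical noise with radius comparable to the margin, they prove an exponential lower bound. With a larger radius, they obtain a constant fraction of the optimal margin from polynomially many points. Theorem 1 assumes neither a noise law nor a radius, permits tuning, and applies to the classifier that logistic training selects. We know of no earlier lower bound with these properties.

**Polytopes with few vertices.** Classical volume bounds concern polytopes contained in a ball [9, 10]. See [11] for recent work on approximating the ball. Milo [12] applies integration by parts to the nearest-point map of a polytope inside the ball. Our polytopes have no bound on their radius, and they need to resemble a round body only along a possibly exponentially small set of directions.

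**Proof techniques.** Sparsifying a convex combination and then counting supports is Maurey's method [13]. We replace independent sampling by determinantal sampling, whose projection formula is known [14]. Identity (A.1) is a second-order Stein formula; see [15] for the Gaussian case. Lemma 3 is a Gaussian form of the principle that porous sets are small [19]. The main new ingredient is Lemma 1, which bounds the size of the determinantal sample by a variance. Theorem 2 uses standard tools, namely Gaussian comparison [18] and nets.

## 4 Conclusions and Future Directions

The equivalence between loss design and spherical augmentation cannot be made both accurate and cheap by redesigning the offsets. With little tuning, the cost is exponential in $\theta^{-2}$. Reducing the order of this exponent requires a search space whose description length grows with the dimension.

**Limitations.** The results concern binary linear models without regularization or early stopping. They measure distance between classifiers and make no claim about test error on a given distribution. The datasets that defeat non-separable augmentation use very large multiplicities. Additivity is essential, since the input-dependent policy that adds $x/\delta$ for each positive example reproduces $u$ exactly. The logarithmic gap for $\theta^2d<\log N<\theta d$ remains open.

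## A Gaussian Projections onto Polytopes

Below, $g$ is a standard Gaussian vector. We use two standard facts.

- If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\mathbb Ee^{a(F(g)-\mathbb EF(g))}\le e^{a^2/2}$ for all real $a$ [17].
- A Gaussian with identity covariance, restricted to a convex subset of an affine subspace, has covariance at most the identity [16].

For a matrix $A$ with $m$ columns, define
$$d_{\rm eff}(A)=\operatorname{tr}\big[AA^\top(I+AA^\top)^{-1}\big]=m-\operatorname{tr}(I+A^\top A)^{-1}.$$

**Lemma 1.** *Let $V$ have $m$ affinely independent columns. Let $\lambda$ have density proportional to $\exp(-\|V\lambda-y_0\|^2/2)$ on the probability simplex in $\mathbb R^m$. Then*
$$\mathbb E\,d_{\rm eff}(V\operatorname{diag}\lambda)\le4\big(\operatorname{tr}\operatorname{Cov}(V\lambda)+1\big).$$

**Proof.** We first work on an orthant. Let $W$ be injective, with columns $w_j$. Let $\lambda\in\mathbb R_+^m$ have density proportional to $e^{-U}$, where $U=\|W\lambda-z\|^2/2$. Put
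$$A=W\operatorname{diag}\lambda,\qquad G=(I+AA^\top)^{-1},\qquad H=A^\top GA,\qquad B=AA^\top G.$$
Write $a_j=\lambda_jw_j$, and note that $0\preceq H\preceq I$.

Define the vectors $X_j=\lambda_j^2Gw_j$. Their $r$th coordinates form a vector field $X^r=(X^r_j)_{j\le m}$ on the orthant. Set $D_r=\langle X^r,\nabla U\rangle-\operatorname{div}X^r$. The function $X_j$ and its first derivatives vanish on $\{\lambda_j=0\}$, and all its derivatives grow at most polynomially. Integration by parts therefore has no boundary terms, and gives
$$\mathbb E[fD_r]=\mathbb E\langle\nabla f,X^r\rangle$$
for smooth $f$ of polynomial growth with gradient of polynomial growth. Taking $f=D_r$ and integrating by parts once more yields
$$\mathbb ED_r^2=\mathbb E\Big[\|WX^r\|^2+\sum_{i,j}\partial_iX_j^r\,\partial_jX_i^r\Big].\tag{A.1}$$

The vector $WX^r$ is the $r$th column of $B$. From $\partial_iG=-2\lambda_iGw_iw_i^\top G$ we obtain
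$$\partial_iX_j=2\frac{\lambda_j}{\lambda_i}(I-H)_{ij}\,Ga_i.$$
Consequently,
$$\sum_{i,j}\langle\partial_iX_j,\partial_jX_i\rangle=4\sum_{i,j}(I-H)_{ij}^2\,(A^\top G^2A)_{ij}\le4\operatorname{tr}(A^\top G^2A).$$
For the inequality, note that the symmetric matrix with entries $(I-H)_{ij}^2$ has nonnegative entries and row sums at most one. Its operator norm is thus at most one.

Since $\operatorname{tr}B^2+\operatorname{tr}(A^\top G^2A)=d_{\rm eff}(A)$, summing (A.1) gives $\sum_r\mathbb ED_r^2\le4\,\mathbb Ed_{\rm eff}(A)$. Now take $f_r=(W\lambda-\mathbb EW\lambda)_r$, so that $\langle\nabla f_r,X^r\rangle=B_{rr}$. By Cauchy–Schwarz,
$$\mathbb Ed_{\rm eff}(A)=\sum_r\mathbb E[f_rD_r]\le\sqrt{\operatorname{tr}\operatorname{Cov}(W\lambda)}\ \sqrt{4\,\mathbb Ed_{\rm eff}(A)}.$$
Hence
$$\mathbb Ed_{\rm eff}(A)\le4\operatorname{tr}\operatorname{Cov}(W\lambda).\tag{A.2}$$

To pass to the simplex, form $W$ by appending the row $L\mathbf 1^\top$ to $V$, and take $z=(y_0,L)$. Affine independence makes $W$ injective. Appending a row cannot decrease $d_{\rm eff}$.

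Write $\lambda=(1+\xi/L)\lambda'$, with $\lambda'$ in the simplex and $\xi>-L$. The density of $(\lambda',\xi)$ is proportional to
$$(1+\xi/L)^{m-1}\exp\big(-\tfrac12\|(1+\xi/L)V\lambda'-y_0\|^2-\tfrac12\xi^2\big).$$
For $L\ge1$, this is at most $(1+|\xi|)^{m-1}e^{-\xi^2/2}$. Let $L\to\infty$ and apply dominated convergence in (A.2). The last coordinate of $W\lambda$ is $L+\xi$, and it contributes variance $1$ in the limit. ∎

**Lemma 2 (Sparsification).** *Let $\Pi$ be the nearest-point map onto a polytope in $\mathbb R^d$. Let $Y=y_0+sg$, $p=\Pi(Y)$ and $q=Y-p$. There is a random set $\mathcal I$ of vertices, jointly distributed with $Y$, such that*
$$\mathbb E|\mathcal I|\le\frac4{s^2}\,\mathbb E\operatorname{dist}\big(p,\operatorname{span}(e,q)\big)^2+12,\qquad\mathbb E\operatorname{dist}(p,\operatorname{span}\mathcal I)^2\le(d+1)s^2.$$

**Proof.** Rescale so that $s=1$. Triangulate the polytope using only its vertices. Let $\Sigma$ be the simplex whose relative interior contains $p$.

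The event specifying $\Sigma$ is $Y\in\operatorname{relint}\Sigma+N_\Sigma$, where $N_\Sigma$ is the normal cone of the polytope along $\operatorname{relint}\Sigma$. When this event has positive probability, the two summands extend in complementary orthogonal directions. Also, for fixed $q\in N_\Sigma$, the product $\langle q,p\rangle$ is constant over $p\in\Sigma$. Given $(\Sigma,q)$, the point $p$ therefore has density proportional to $e^{-\|p-y_0\|^2/2}$ on $\Sigma$. Its covariance is at most the identity, so
$$\operatorname{tr}\operatorname{Cov}(p\mid\Sigma,q)\le2+\mathbb E\big[\operatorname{dist}(p,\operatorname{span}(e,q))^2\mid\Sigma,q\big].\tag{A.3}$$

Write $p=V\lambda$ in barycentric coordinates on $\Sigma$, and let $A=V\operatorname{diag}\lambda$. Then $p=A\mathbf 1$, and $A$ has at most $d+1$ columns. Sample $\mathcal I$ with probability proportional to $\det(A_{\mathcal I}^\top A_{\mathcal I})$.

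Differentiating $\sum_{\mathcal I}t^{|\mathcal I|}\det(A_{\mathcal I}^\top A_{\mathcal I})=\det(I+tAA^\top)$ at $t=1$ gives $\mathbb E[|\mathcal I|\mid Y]=d_{\rm eff}(A)$. Lemma 1 and (A.3) now prove the first claim.

Appending the column $p$ multiplies each Gram determinant by $\operatorname{dist}(p,\operatorname{span}\mathcal I)^2$. Thus
$$\mathbb E\big[\operatorname{dist}(p,\operatorname{span}\mathcal I)^2\mid Y\big]=\frac{\det(I+AA^\top+pp^\top)}{\det(I+AA^\top)}-1=\mathbf 1^\top A^\top(I+AA^\top)^{-1}A\mathbf 1\le d+1.\qquad∎$$

**Lemma 3 (Accumulation over scales).** *Let $K\subset\mathbb R^d$ be closed and nonempty. Put $s_j=2^{-j}s_0$ and $b_j=\inf_y\mathbb E\operatorname{dist}(y+s_jg,K)/s_j$. Then, for every $y$,*
$$\mathbb P(y+s_0g\in K)\le\exp\Big(-\frac1{12}\sum_{j\ge0}b_j^2\Big).$$

**Proof.** Let $f_j(y)=\mathbb E\operatorname{dist}(y+s_jg,K)$, which is $1$-Lipschitz. Fix $n$. We prove by downward induction on $j\le n$ that
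$$\mathbb P(y+s_jg\in K)\le\exp\Big(-\frac{f_j(y)^2}{4s_j^2}-\frac1{12}\sum_{i=j}^nb_i^2\Big).$$
For $j=n$, Gaussian concentration gives the stronger bound $\exp(-f_n(y)^2/(2s_n^2))$.

For $j<n$, decompose $s_jg$ as $s'g'+s_{j+1}g''$, with independent standard Gaussians and $s'\le s_j$. The function $F=f_{j+1}(y+s'g')/s_j$ is $1$-Lipschitz in $g'$ and has mean $\mu=f_j(y)/s_j\ge b_j$. Since $4s_{j+1}^2=s_j^2$, the induction hypothesis bounds the probability by $\mathbb Ee^{-F^2}\exp(-\frac1{12}\sum_{i=j+1}^nb_i^2)$. Using $-F^2\le a^2-2aF$ with $a=\mu/3$,
$$\mathbb Ee^{-F^2}\le e^{3a^2-2a\mu}=e^{-\mu^2/3}\le e^{-\mu^2/4-b_j^2/12}.$$
This completes the induction. Take $j=0$ and let $n\to\infty$. ∎

## B Proof of Proposition 1

Suppose the aligned set has measure greater than $1/(4N)$. We will choose a large absolute constant $C_1$, then a large $C_2$, and finally a small $c$. Set
$$k=\lceil C_2\varepsilon^2d/\ell\rceil,\qquad\tau=\tfrac12e^{-1-\ell/4}.$$
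Since $\theta^2d\ge1$, we have $\varepsilon^2d/\ell\ge(\varepsilon/\theta)^2/\ell\ge1$. Therefore $C_2\le k\le2C_2\varepsilon^2d/\ell\le d/4$. By repeating points, we may assume that $P$ is generated by exactly $2M$ points, with $M\ge d$.

**Step 1: Fixing the scale.** Let $x,x'$ be aligned, with witnesses $(p,w,t)$ and $(p',w',t')$. Suppose $\langle x,x'\rangle\ge-0.05$. Then $\langle u(x),u(x')\rangle\ge0.055$, so $\langle w,u(x')\rangle\ge0.05$. If $t'\ge0$, then
$$0.05\,t'-1-\theta\le\langle w,p'\rangle\le\langle w,p\rangle\le1+|t|+\theta.$$
This gives $2+t'\le62(2+t)$, which also holds when $t'<0$. The same bound holds with the roles reversed.

A family of unit vectors with pairwise inner products below $-0.05$ has at most $21$ members, as one sees by expanding the squared norm of their sum. Choose a maximal such family of aligned points. Every aligned point has inner product at least $-0.05$ with one of its members. Hence there are $T\ge1$ and a closed set $S_1$ of aligned points with $\sigma(S_1)\ge1/(84N)$, all of whose witnesses satisfy
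$$62^{-2}\,T\le2+t\le T.$$

Let $\Pi$ be the nearest-point map onto $P/T$. Define
$$y(x)=x/T+2u(x)=\rho x+\rho'e,$$
where $\rho\in[1,3]$ and $\rho'$ do not depend on $x$. For $x\in S_1$ we have $2-t/T\in[1,3]$. The point $p/T+(2-t/T)w$ projects to $p/T$ and lies within $4\theta$ of $y(x)$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are $1$-Lipschitz. So, for every $Y\in\mathbb R^d$,
$$\max\Big\{\operatorname{dist}\big(\Pi(Y),\,\alpha x+\mathbb Re\big),\ \operatorname{dist}\big(Y-\Pi(Y),\,\beta x+\mathbb Re\big)\Big\}\le\|Y-y(x)\|+7\theta.\tag{B.1}$$
Here $\alpha=(1+t\kappa)/T\in[\alpha_0,1]$ with $\alpha_0=0.15/62^2$, and $\beta=(2-t/T)\kappa\ge1/2$.

**Step 2: Removing sparse directions.** Call $x\in\mathbb S$ *sparse* if it lies within $\tau$ of the span of $e$ and at most $k$ generating points.

Let $n=d-1$, and let $B^n$ denote the unit ball of $e^\perp$. Fix a $k$-dimensional subspace of $e^\perp$. The segments joining $0$ to the unit vectors within $\tau$ of this subspace lie in $B^k\times\tau B^{n-k}$. Since $B^k\times B^{n-k}\subset\sqrt2B^n$, those unit vectors have measure at most $2^{n/2}\tau^{n-k}\le(2\tau)^{d/2}$. A union bound gives
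$$\sigma(\text{sparse points})\le\exp\big(k\log(6M/k)-d/2-d\ell/8\big).$$
For small $c$, the hypothesis on $M$ yields
$$k\log\frac{6M}k\le2C_2c\,d\ell+2C_2d\,\frac{\varepsilon^2}{\ell}\log\frac{6\ell}{\varepsilon^2}\le\frac{d\ell}8.$$
The sparse points thus have measure at most $e^{-d/2}$. This is at most $1/(200N)$, because $\log N\le cd$ and $d\ge1/c$. We can therefore choose a compact set $S\subset S_1$ that has no sparse points and satisfies $\sigma(S)\ge1/(200N)$.

Let $K$ be the closed $20\theta$-neighborhood of $y(S)$. Put $s_0=\rho/\sqrt{d-1}$ and $Y_0=\rho'e+s_0g$. Let $\bar x$ be the direction of the component of $g$ in $e^\perp$. It is uniform on $\mathbb S$ and independent of $\|Y_0-y(\bar x)\|$. Moreover, $\mathbb E\|Y_0-y(\bar x)\|^2\le3s_0^2\le54\theta^2$. Markov's inequality gives
$$\mathbb P(Y_0\in K)\ge\frac{\sigma(S)}2\ge\frac1{400N}.\tag{B.2}$$

**Step 3: Gaussian samples stay away from $K$.** We claim that, for every center $y_0$,
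$$\mathbb E\operatorname{dist}(y_0+sg,K)\ge\frac{s\sqrt k}{100}\qquad\text{whenever}\qquad\frac{C_1\theta}{\sqrt k}\le s\le\frac{\tau}{C_1\sqrt d}.\tag{B.3}$$

Suppose not. Put $Y=y_0+sg$ and $D=\operatorname{dist}(Y,K)+27\theta$. The variance of $D$ is at most $s^2$. For $C_1,C_2\ge10^4$, it follows that $\mathbb ED^2\le ks^2/1000$.

For each $Y$, some $x\in S$ makes the right side of (B.1) at most $D$. Since $\alpha/\beta\le2$, the point $\Pi(Y)$ lies within $3D$ of $\operatorname{span}(e,Y-\Pi(Y))$. Lemma 2 then provides a vertex set with $\mathbb E|\mathcal I|\le0.036k+12\le k/4$.

By Markov's inequality, each of the following fails with probability at most $1/4$:
$$|\mathcal I|\le k,\qquad\operatorname{dist}(\Pi(Y),\operatorname{span}\mathcal I)\le2s\sqrt{d+1},\qquad D\le s\sqrt d.$$
Choose an outcome where all three hold. By (B.1), the corresponding $x\in S$ lies within $4s\sqrt d/\alpha_0$ of $\operatorname{span}(e,\mathcal I)$. For $C_1\ge4/\alpha_0$, this distance is at most $\tau$. Then $x$ is sparse, a contradiction. This proves (B.3).

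**Step 4: Counting scales.** We have $\varepsilon/\theta=e^\ell/2$ and $\sqrt\ell\le e^{\ell/2}$. For large $C_2$, the ratio of the two endpoints in (B.3) is therefore
$$\frac{\tau\sqrt{k/d}}{C_1^2\,\theta}\ge\frac{\sqrt{C_2}}{11\,C_1^2}\,e^{\ell/4}\ge2e^{\ell/4}.$$
The upper endpoint is below $s_0$. So at least $\ell/4$ of the scales $2^{-j}s_0$, $j\ge0$, lie in this range. Lemma 3 and $k\ell\ge C_2\varepsilon^2d\ge C_2(1+\log N)$ give
$$\mathbb P(Y_0\in K)\le\exp\Big(-\frac{k\ell}{48\cdot10^4}\Big)\le\exp\Big(-\frac{C_2(1+\log N)}{48\cdot10^4}\Big).$$
For large $C_2$, this contradicts (B.2). ∎

## C Proof of Theorem 1

Draw $x\sim\sigma$ independently of the search space, and write $u=u(x)$. By Proposition 1, with probability at least $3/4$ the point $x$ is aligned with none of the $N$ polytopes (2.1). Work on this event, and let $P$ be one of these polytopes.

**One example per class.** Suppose the augmented two-point dataset is separable, that is, $x\notin P$. Its solution satisfies $\mu\hat w=x-p$, where $p$ is the nearest point of $P$ to $x$ and $\mu>0$. The vector $\hat w$ is an outer normal at $p$.

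Since $0\in Z_-$, we have $e\in P$. If $\|\hat w-u\|\le\theta$, then
$$\mu\le\langle\hat w,x-e\rangle\le\gamma+\sqrt2\,\theta\le0.7.$$
Now (2.2) holds with $t=-\mu$, a contradiction. Fixing a suitable $x$ by Fubini's theorem proves the second assertion.

**Allowing non-separable augmentation.** For integers $J,Q\ge2$, put $t_i=i/J$ for $0\le i\le J^2$. At level $i$, include $Q^i$ positive examples with signed vector $x+t_iu+e$, and $Q^i$ negative examples with signed vector $x+t_iu-e$. Level $0$ is the two-point dataset. The other levels have larger margins along $u$, so $u$ and $\gamma$ are unchanged. There are two cases.

*Case 1: the ray $\{x+tu:t\ge0\}$ misses $P$.* The signed augmented hull is $x+[0,J]u-P$, which excludes $0$. The solution $\hat w$ is the direction of its shortest vector, and that vector minimizes $\langle\hat w,\cdot\rangle$ over the hull. If $\|\hat w-u\|\le\theta$, then $\langle\hat w,u\rangle>0$, so the shortest vector lies in $x-P$. This is the situation excluded above.

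*Case 2: the ray meets $P$.* Let $p=x+t^*u$ be its last point in $P$. Write $h_P(w)=\max_{v\in P}\langle w,v\rangle$ and $\mathcal C=\{w:\|w\|=1,\ \|w-u\|\le\theta\}$. Since $x$ is not aligned, $h_P(w)>\langle w,p\rangle$ on $\mathcal C$. By compactness, for all large $J$ the first grid point $t_i>t^*$ exists and satisfies
$$h_P(w)>\langle w,x+t_iu\rangle\qquad\text{for all }w\in\mathcal C.\tag{C.1}$$

As $x+t_iu\notin P$, there are a unit vector $w_0$ and $\eta>0$ with $\langle w_0,x+t_iu-v\rangle\ge\eta$ for all $v\in P$. Taking $v=p$ shows that $\langle w_0,u\rangle>0$. So $w_0$ has margin at least $\eta$ on the augmented examples at all levels from $i$ upward. With $R_0=J^2\log Q/\eta$, as $Q\to\infty$,
$$\mathcal L(R_0w_0)=O\big((1+R_0)Q^{i-1}+e^{-\eta R_0}Q^{J^2}\big)=o(Q^i).$$

Any vector that fails to separate the augmented level $i$ has loss at least $Q^i(\log2)/M$. For large $Q$ and all $R\ge R_0$, every minimizer $w_R$ therefore separates that level. Every solution then satisfies $h_P(\hat w)\le\langle\hat w,x+t_iu\rangle$. By (C.1), it lies outside $\mathcal C$.

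The thresholds for $J$, and then for $Q$, are finite for each realization of $x$ and the search space. Choose a deterministic $J$, and then a deterministic $Q$, so that all $N$ policies fail with probability at least $2/3$. By Fubini's theorem, the same bound holds for some fixed $x$. On that dataset the search space succeeds with probability less than $1/2$. ∎

## D Proof of Theorem 2

Let $\gamma=1$. Both constructions use a finite set $E$ and the policy
$$Z_y=\{0\}\cup(-y\,m_yE).$$
Write $h_E(w)=\max_{z\in E}\langle z,w\rangle$. A vector $w$ separates the augmented data exactly when $\Gamma(w)>\max\{0,h_E(w)\}$. It suffices to show that a separator exists and that every unit separator is within $\theta$ of $u$.

### D.1 Small search spaces

We use the Gaussian min-max theorem of [18]. Let $\mathcal V,\mathcal U$ be compact, let $\psi$ be continuous, and let $G,\zeta,g$ have independent standard Gaussian entries. Set
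$$\Phi=\min_{v\in\mathcal V}\max_{\lambda\in\mathcal U}\big[\lambda^\top Gv+\psi(v,\lambda)\big],\qquad\Psi=\min_{v\in\mathcal V}\max_{\lambda\in\mathcal U}\big[\|v\|\langle\zeta,\lambda\rangle+\|\lambda\|\langle g,v\rangle+\psi(v,\lambda)\big].$$
Then $\mathbb P(\Phi<a)\le2\,\mathbb P(\Psi\le a)$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>a)\le2\,\mathbb P(\Psi\ge a)$.

**The policies.** Put $\varphi=\theta/8$. Draw standard Gaussian vectors $g_1,\dots,g_n$ in $\mathbb R^d$, where $n=\lceil d\exp(C_0/\theta^2)\rceil$. Let $\bar F$ be the standard normal tail function. For each $k=1296\cdot2^i$ with $0\le i\le\lceil\log_2d\rceil$, define $t$ by $n\bar F(t)=4k$, and include the policy given by
$$E=\frac{1-5\varphi^2}{t}\{g_1,\dots,g_n\}.$$
For a large absolute constant $C_0$, each such $t$ satisfies $t\varphi\ge8$.

Given a dataset, define
$$K=\{v\perp u:\ \|v\|\le\varphi,\ \Gamma(u+v)\ge1-\varphi^2\}.$$
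This is a compact convex neighborhood of $0$ in $u^\perp$. Let $W=\max_{v\in K}\langle-g,v\rangle$ and $\omega=4+\mathbb EW/\varphi\le4+\sqrt d$. By Gaussian concentration, with probability at least $0.999$,
$$(\omega-8)\varphi\le W\le\omega\varphi.\tag{D.1}$$
Select a policy with $81\omega^2\le k\le162\omega^2$, and write $h(w)=\max_j\langle g_j,w\rangle$. We claim that, with probability at least $0.9$,
$$\min_{v\in K}h(u+v)\le t(1+3\varphi^2),\tag{D.2}$$
$$h(u+v)\ge t(1-3\varphi^2)\|u+v\|\quad\text{for all }v\in9K.\tag{D.3}$$

For $v\perp u$, we have $h(u+v)=\max_\lambda\langle\lambda,\xi+Gv\rangle$. Here $\lambda$ ranges over the probability simplex, $\xi_j=\langle g_j,u\rangle$, and $G$ is a Gaussian matrix independent of $\xi$. We apply the min-max theorem conditionally on $\xi$.

**Proof of (D.2).** In the auxiliary problem, choose $v\in K$ attaining $W$. Put $\chi=\xi+\|v\|\zeta$ and $t'=t(1+\varphi^2)^{3/2}$. Since $\|\lambda\|\le1$,
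$$\Psi\le t'+\big(\|(\chi-t'\mathbf 1)_+\|-W\big)_+.$$
For $a>0$ and $b\ge0$, we have $\bar F(a+b)\le\bar F(a)e^{-ab}$. This also gives $\mathbb E(\xi_1-a)_+^2\le2\bar F(a)/a^2$. Given $g$, the entries of $\chi$ are centered Gaussians of variance at most $1+\varphi^2$. Hence
$$\mathbb E\|(\chi-t'\mathbf 1)_+\|^2\le16k\,t^{-2}e^{-t^2\varphi^2}\le10^{-3}\omega^2\varphi^2.$$
By Markov's inequality and (D.1), with probability at least $0.998$ we have $\Psi\le t'+8\varphi<t(1+3\varphi^2)$. So (D.2) fails with probability at most $0.004$.

**Proof of (D.3).** Consider the ten directions in the plane at angles $0,\varphi,\dots,9\varphi$. For each one, count the indices $j$ for which $(\xi_j,\zeta_j)$ has component at least $t$ along that direction, and orthogonal component in $[-1,1]$. Each count is binomial with mean at least $2k$. All ten counts are therefore at least $k$, except with probability $10e^{-k/4}$.

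On this event, fix $v\in9K$ and take the grid angle closest to $\arctan\|v\|$. Then $k$ indices satisfy
$$\frac{\xi_j+\|v\|\zeta_j}{\|u+v\|}\ge t\cos(\varphi/2)-\varphi/2\ge t(1-\varphi^2).$$
Let $\lambda$ be uniform on these indices, and take $\psi=\langle\lambda,\xi\rangle-t(1-3\varphi^2)\|u+v\|$. When (D.1) holds,
$$\Psi\ge2t\varphi^2-9W/\sqrt k\ge2t\varphi^2-\varphi>0.$$
So (D.3) fails with probability at most $0.01$.

**Accuracy.** The set $\mathcal F=\{v\perp u:u+v\text{ separates the augmented data}\}$ is convex. By (D.2) it meets $K$, because $(1-5\varphi^2)(1+3\varphi^2)<1-\varphi^2$.

For $v\in\mathcal F\cap9K$, (1.1) and (D.3) give
$$1\ge\Gamma(u+v)\ge(1-8\varphi^2)\|u+v\|.$$
Thus $\|v\|\le5\varphi$, and concavity gives $\Gamma(u+v/8)\ge1-\varphi^2$. It follows that $v\in8K$. The gauge of $K$ is continuous, and on the connected set $\mathcal F$ it takes no value in $(8,9]$. Therefore $\mathcal F\subset8K$.

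By (1.1), every separator is a positive multiple of some $u+v$ with $v\in\mathcal F$. Its direction is within $\|v\|\le8\varphi=\theta$ of $u$. This proves (a). ∎

### D.2 Large search spaces

Put $\eta=\theta^2/6$. Split the coordinates into $B\le d$ nonempty blocks of size at most $\lceil d/B\rceil$. For each block $b$, take an $\eta$-net $\mathcal N_b$ of its unit sphere with at most $(3/\eta)^{\lceil d/B\rceil}$ points.

The policies are indexed by vectors $r\in\mathbb R^B$ whose entries are positive integer multiples of $\eta/\sqrt B$ and which satisfy $\|r\|\le1+\eta$. A volume comparison shows that there are at most $(C'/\eta)^B$ of them, for an absolute constant $C'$. For each $r$, use
$$E=\bigcup_{b=1}^B\frac{1-\eta}{r_b}\,\mathcal N_b.$$

Given a dataset, round each block norm $\|u_b\|$ up to a positive grid value $r_b$. Then $\|r\|\le1+\eta$ and $h_E(u)\le1-\eta$, so $u$ separates the augmented data. Every unit separator $w$ satisfies
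$$\langle w,u\rangle\ge\Gamma(w)\ge h_E(w)\ge(1-\eta)^2\max_b\frac{\|w_b\|}{r_b}\ge\frac{(1-\eta)^2}{1+\eta}\ge1-3\eta.$$
Hence $\|w-u\|\le\theta$.

Finally, take $B=\lfloor\log N/\log(C'/\eta)\rfloor$, which lies in $[1,d]$ under the hypotheses of (b). There are at most $N$ policies, each of size at most $1+B(3/\eta)^{\lceil d/B\rceil}$. This proves (b). ∎
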